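# Optimal Competitive Ratios for Bandwidth Costs When ISPs Fail

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Enterprises and Content Delivery Networks (CDNs) buy bandwidth from several Internet Service Providers (ISPs) partly because any one of them may fail. For ISPs that bill on maximum or average usage and never fail, Adler, Sitaraman and Venkataramani showed that the optimal competitive ratios are 2 for deterministic algorithms and $e/(e-1)$ for randomized ones. We determine how far these guarantees extend when $m$ ISPs bill on the maximum and up to $k<m$ ISPs are down in each interval. Our bounds are worst cases over prices, capacities and the length of the billing period, with no limit on computation. Let $K=k+1$. For integral traffic, as in the original model, the optimal deterministic ratio is exactly $k+2$. The optimal randomized ratio against an oblivious adversary is $\Theta(\min\{K,\sqrt{K\log(2m/K)}\})$ for all $k<m$. As $m$ grows, randomization saves at most an additive 1 in the limit. In contrast, if traffic can be split arbitrarily, the optimal ratio is $(1+o(1))\ln k$ as $k\to\infty$, uniformly in $m$. Our randomized algorithm also gives an $O(\sqrt m)$ ratio for weighted online set cover with $m$ sets, which matches a recent lower bound of Doron-Arad and Naor up to a constant factor.**

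## I. Introduction

A CDN decides every few minutes how to divide its traffic among the ISPs that host its servers. Some ISPs charge for the average traffic of the month (AVG contracts), and others are treated as charging for its peak (MAX contracts). Sending traffic under an AVG contract is like renting bandwidth. Raising the peak under a MAX contract is like buying it, since it is then free for the rest of the month.

Outages change this picture. When an ISP goes down, its traffic must move elsewhere, and a single interval on a substitute ISP can set that ISP's bill for the month. An offline algorithm knows which ISPs will fail together and buys accordingly. An online algorithm may pay for the same traffic many times.

Adler, Sitaraman and Venkataramani [1] name ISP failures as the reason for holding several contracts, but every ISP in their model is always available. We ask whether their guarantees can be strengthened to tolerate $k$ simultaneous outages. They cannot, and we find what replaces them.

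### A. Prior Work

The model and the ratios 2 and $e/(e-1)$ are from [1]; see also the journal version [2]. Related peak charges have been studied for microgrids [3]. We know of no competitive analysis of this model in terms of the number of simultaneous outages.

With outages, routing becomes an online covering problem. The algorithm of Koufogiannakis and Young [4] gives a deterministic ratio of $m+1$, and fractional covering with $m$ variables admits ratio $O(\log m)$ [5], [6]. Such bounds improve when each constraint contains few variables. Here each constraint *omits* few variables, and those improvements do not apply.

The case $k=m-1$ contains online set cover with $m$ sets. For unit costs and an optimum of $r$ sets, Korman [7] obtained a ratio of order $r\log(m/r)$; see also [8]. Together with the trivial ratio $m/r$, this gives $O(\sqrt{m\log m})$. Doron-Arad and Naor [9] recently proved a randomized lower bound of $\Omega(\sqrt m)$, leaving a logarithmic gap. Thus the case $k=m-1$ of our Theorem 10 is due to them. Levin [10] proved a nearly tight randomized lower bound in terms of both the number of sets and the number of elements.

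We borrow several ideas. Following an offline optimum under a random discount comes from [1], [11]. Adversaries that gradually reveal a hidden solution are standard for set cover [5], [7], and sampling among the surviving solutions appears in [7], [8]. Masking a solution with a random set is inspired by proofs of the spread lemma [12], [13]. Our algorithm for splittable traffic uses entropic regularization, as in [14].

### B. Our Contributions

Throughout, $0\le k<m$, $\log$ denotes the binary logarithm, and
$$K=k+1,\qquad \Lambda=\log(2m/K)\ge1,\qquad \Psi=\min\{K,\sqrt{K\Lambda}\}.$$
We prove the following bounds on the optimal competitive ratio.

| Traffic and algorithm | Lower bound | Upper bound |
|---|---|---|
| Integral, deterministic | $k+2$ | $k+2$ |
| Integral, randomized | $\Psi/128$ | $500\,\Psi$ |
| Integral, randomized, $m\to\infty$ | $k+1$ | $1/(1-e^{-1/K})=k+\frac32+O(1/K)$ |
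| Splittable, either kind | $1+\frac12+\dots+\frac1K$ | $\ln K+3\ln(3+\ln K)+O(1)$ |

At $k=0$, the upper bounds in the first and third rows are those of [1].

The second row is our main result. The randomized ratio has order $\sqrt K$ when $m=O(K)$, and it rises to order $K$ as ISPs are added, although the number of outages stays fixed. It also separates randomization from splitting by an exponential gap. The upper bound has no spare logarithmic factor, because it measures the remaining uncertainty by the capacity of a noisy channel instead of by the number of surviving solutions. This closes the gap left in [9], even for weighted sets (Corollary 15).

The lower bounds for integral traffic need long billing periods. The randomized ones use at least $\binom mk$ intervals. We do not claim polynomial running times.

### C. Problem Description

*1) Network Contracts:* There are $m$ MAX ISPs with unit costs $0<c_1\le\dots\le c_m$ and integer capacities $P_1,\dots,P_m$. There may also be any number of AVG ISPs, each with a unit cost and an integer capacity. The billing period has $M$ intervals. Each ISP charges its unit cost times its largest load (MAX) or its mean load (AVG).

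*2) Cost Minimization with Outages:* The algorithm knows the contracts, $M$ and $k$. In interval $t$ it learns the demand $b_t$ and a set $F_t$ of at most $k$ ISPs that are down. It must divide $b_t$ among the other ISPs within their capacities, which we assume is possible. Demands and loads are integers, as in [1], except in Section IV-A. A unit can be read as a block of traffic that must be routed whole.

An algorithm is *$\rho$-competitive* if its expected cost is at most $\rho\cdot\mathrm{OPT}$ on every input fixed in advance, where OPT is the optimal offline cost. An additive constant independent of the contracts would not affect our lower bounds, since prices can be scaled. The *optimal ratio* for $(m,k)$ is the infimum of the ratios achievable for all contracts and all $M$.

## II. The Offline Solution

A *threshold vector* is an integer vector $h$ with $0\le h_i\le P_i$ for $1\le i\le m$. Write
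$$c(h)=\sum_i c_ih_i,\qquad h[t]=\sum_{i\notin F_t}h_i .$$
The *rent* $g_t(h)$ is the least cost of sending $\max\{0,b_t-h[t]\}$ units through the AVG ISPs that are up in interval $t$. It is infinite if they lack the capacity. To *serve interval $t$ with $h$* is to send $\min\{b_t,h[t]\}$ units through the MAX ISPs, within the limits $h$, and to pay $g_t(h)$ for the rest.

The optimal cost of the first $t$ intervals is
$$\mathrm{OPT}_t=\min_h\Big\{c(h)+\sum_{\tau\le t}g_\tau(h)\Big\}.\tag{1}$$
It is finite and nondecreasing in $t$, and $\mathrm{OPT}=\mathrm{OPT}_M$.

We say that $h'$ *dominates* $h$ if $\sum_{i\notin F}h'_i\ge\sum_{i\notin F}h_i$ whenever $|F|\le k$. In that case $g_t(h')\le g_t(h)$ for all $t$. We write $\vee$ for the coordinatewise maximum, $|x|$ for the sum of the coordinates of $x$, and $\mathbb N$ for the nonnegative integers.

Two of our algorithms work in *phases*. Intervals with $\mathrm{OPT}_t=0$ are served for free with $h=0$. Every other interval has a *guess* $G$, the least number $2^j$ with $j\in\mathbb Z$ that is at least $\mathrm{OPT}_t$. A phase is a maximal run of intervals with the same guess. The guesses of the phases begun by time $t$ sum to at most $4\,\mathrm{OPT}_t$.

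Our first lemma bounds the damage that outages do to greedy routing.

*Lemma 1:* Suppose that in each interval $t$ the total MAX traffic is at most $h^t[t]$ for some threshold vector $h^t$ with $c(h^t)\le s$. If this traffic fills the available MAX ISPs in index order, the total MAX bill is at most $Ks$.

*Proof:* The greedy load vector $y^t$ minimizes $c(y)$ among all ways of carrying the MAX traffic of interval $t$. Hence $c(y^t)\le s$, and no single ISP bills more than $s$.

Let $j$ be the largest index ever used, and let $t$ be an interval in which its load peaks. Every ISP $i<j$ that is up at $t$ is full at $t$. So all MAX ISPs that are up at $t$ attain their peaks at $t$, and together they bill $c(y^t)\le s$. At most $k$ others remain. □

The next lemma shows that, once a fixed reserve is bought, every offline solution can be replaced by one with a short description. Fix $G>0$ and an integer $r\ge1$, and put $s=G/r$. For $x\in\mathbb N^m$ define a threshold vector $T(x)$ by
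$$T(x)_i=\min\{P_i,\lfloor sx_i/c_i\rfloor\}.$$
The map $T$ is monotone, and $c(T(x))\le s|x|$.

*Lemma 2:* There is a threshold vector $u$ with $c(u)\le G+Ks$ such that every $h$ with $c(h)\le G$ is dominated by $u\vee T(x)$ for some $x\in\mathbb N^m$ with $|x|\le 2r$.

*Proof:* Let $p=T(1,\dots,1)$, so that $c_ip_i\le s$ for all $i$. Let $j$ be the least index with $\sum_{i\le j}c_ip_i\ge G+ks$, or $j=m$ if there is none. Set $u_i=p_i$ for $i\le j$ and $u_i=0$ otherwise. Then $c(u)\le G+Ks$.

Given $h$, let $J=\{i:c_ih_i>s\}$. Set $x_i=\lceil c_ih_i/s\rceil$ on $J$ and $x_i=0$ elsewhere. Then $|x|\le 2G/s=2r$, and $T(x)_i\ge h_i$ on $J$.

Fix $F$ with $|F|\le k$, and let $E$ consist of the indices outside $F\cup J$. It suffices to show that $\sum_{i\in E}(u_i-h_i)\ge0$. On $E$ we have $h_i\le p_i$, so the terms with $i\le j$ are nonnegative. The terms with $i>j$ are nonpositive. If $j=m$ we are done. Otherwise
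$$\sum_{i\in E}c_iu_i\ \ge\ G+ks-(k+|J|)s\ =\ G-|J|s\ \ge\ \sum_{i\in E}c_ih_i .$$
Since the costs are sorted, $c_j\sum_{i\in E}(u_i-h_i)\ge\sum_{i\in E}c_i(u_i-h_i)\ge0$. □

## III. Online Algorithms

### A. Optimal Deterministic Online Algorithm

The algorithm of [1] follows the optimal thresholds for the input seen so far. With outages, these thresholds need not be monotone in time. We therefore follow a relaxation in which a budget $s$ is paid once and may be reallocated in every interval. For $z\in[0,1]$ let
$$\varphi_t(s)=\min_{h:\,c(h)\le s}g_t(h),\qquad V_t(z)=\min_s\Big\{zs+\sum_{\tau\le t}\varphi_\tau(s)\Big\},$$
where $s$ ranges over the finitely many values of $c(h)$. Let $s_t(z)$ be the largest minimizer. By (1), $V_M(1)\le\mathrm{OPT}$.

In interval $t$, algorithm $A_z$ takes two steps.

1) It finds $h$ with $c(h)\le s_t(z)$ and $g_t(h)=\varphi_t(s_t(z))$.
2) It sends $\min\{b_t,h[t]\}$ units through the available MAX ISPs, filling them in index order, and pays $g_t(h)$ for the rest.

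*Lemma 3:* The cost of $A_z$ is at most $Ks_M(z)+V_M(z)$.

*Proof:* We suppress $z$. If $s<s_{t-1}$, then $s_{t-1}$ is at least as good as $s$ at time $t-1$. It remains so at time $t$, because $\varphi_t$ is nonincreasing. Hence $s_t\ge s_{t-1}$, and Lemma 1 bounds the MAX bill by $Ks_M$.

Removing the last term from the expression for $V_t$ gives $V_t-\varphi_t(s_t)\ge V_{t-1}$. So the rents sum to at most $V_M$. □

*Theorem 4:* Algorithm $A_1$ is $(k+2)$-competitive.

*Proof:* Apply Lemma 3 with $s_M(1)\le V_M(1)\le\mathrm{OPT}$. □

*Theorem 5:* For all $k<m$, the optimal deterministic ratio for integral traffic is at least $k+2$.

*Proof:* Let $1/\varepsilon$ be a large integer and let $M=(K+1)/\varepsilon+K$. All capacities are 1, and every MAX ISP has cost 1. One AVG ISP, which never fails, costs $\varepsilon$ for each interval of use.

In each interval the adversary presents demand 1 and takes down every MAX ISP that the algorithm has used. Once $K$ of them have been used, all later intervals have no demand and no outage. Some MAX ISP is never down, so $\mathrm{OPT}\le1$.

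If the algorithm uses fewer than $K$ MAX ISPs, it pays at least $(M-k)\varepsilon\ge K+1$ in rent. Otherwise it pays $K+R$, where $R$ is its rent. Using only the AVG ISP shows that $\mathrm{OPT}\le R+K\varepsilon$. Therefore
$$K+R=(K-K\varepsilon)+(R+K\varepsilon)\ge(K+1-K\varepsilon)\,\mathrm{OPT}.$$
Let $\varepsilon\to0$. □

### B. Optimal Randomized Online Algorithm

A random discount gives a first bound, which is independent of $m$.

*Theorem 6:* Running $A_z$ with $z\in[0,1]$ drawn from the density $p(z)=e^{z/K}/(K(e^{1/K}-1))$ is $1/(1-e^{-1/K})$-competitive.

*Proof:* The function $V=V_M$ is a minimum of finitely many linear functions, and $V'(z)=s_M(z)$ at all but finitely many points. Since $Kp'=p$, Lemma 3 bounds the expected cost by
$$\int_0^1(KV'+V)\,p\,dz=K\big[Vp\big]_0^1\le Kp(1)V(1)\le\frac{\mathrm{OPT}}{1-e^{-1/K}}.\qquad\square$$

To do better, we must track the short descriptions from Lemma 2 that are still consistent with the input. Repeatedly sampling a uniform survivor leads to a bound with $\log m$ in place of $\Lambda$. We avoid this loss by adding random noise to the sample. The noise is paid for once and then reused, and a noisy sample stays useful as long as it lies above *any* survivor.

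We need the redundancy–capacity theorem [15, Theorem 13.1.1]. Let $\{\mu_x:x\in X\}$ be a finite nonempty family of distributions on a finite set, and let KL denote relative entropy in bits. Then the minimum
$$C(X)=\min_Q\max_{x\in X}\mathrm{KL}(\mu_x\,\|\,Q),\tag{2}$$
taken over all distributions $Q$, is attained by a mixture $Q=\sum_{x\in X}\pi(x)\mu_x$.

*Lemma 7:* Let $d\ge1$ be an integer, let $0<q\le1/2$, and put $\lambda=\log(1/q)$ and $N=4+4d(\lambda+1)$. Let $X_1\supseteq X_2\supseteq\cdots$ be a finite sequence of nonempty subsets of $\{x\in\mathbb N^m:|x|\le d\}$, fixed in advance and revealed one at a time. There is a randomized online procedure that outputs vectors $y_t\in\mathbb N^m$ such that:

(a) almost surely, each $y_t$ is coordinatewise at least some member of $X_t$;

(b) the expected number of distinct outputs is at most $N$;

(c) $\mathbb E\,\big|\bigvee_ty_t\big|\le4qm+dN$.

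*Proof:* The procedure has levels $j=0,1,2,\dots$, which use independent randomness.

*One level.* Let $q_j=q2^{-j}$. Level $j$ draws, once, a vector $R_j\in\mathbb N^m$ whose coordinates are independent and satisfy $\Pr[R_{j,i}\ge a]=q_j^a$ for $a\in\mathbb N$. Let $x\oplus R_j$ be $x+R_j$ with every coordinate truncated at $d$, and let $\mu_x$ be its distribution.

Geometric variables are memoryless, so $\mu_x$ is $\mu_0$ conditioned on the event $\{y:y\ge x\}$. This event has probability $q_j^{|x|}$. Thus $\mathrm{KL}(\mu_x\|\mu_0)=|x|(\lambda+j)$, and the quantity (2) for level $j$ satisfies
$$0\le C_j(X_t)\le d(\lambda+j).\tag{3}$$

Let $U_t$ be the set of vectors in $\{0,\dots,d\}^m$ that lie above some member of $X_t$. These sets shrink with $t$.

The level divides time into epochs, the first starting at step 1. When an epoch starts at step $t$, the level chooses, by a fixed rule, a distribution $\pi$ on $X_t$ whose mixture $Q$ attains $C_j(X_t)$. It draws a fresh $x\sim\pi$ and *proposes* $x\oplus R_j$ throughout the epoch. The proposal has distribution $Q$, and $Q(U_t)=1$. The next epoch starts at the first step $t'$ with $Q(U_{t'})<1/2$.

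The epoch boundaries depend only on the sets $X_t$. Call a level *valid* at step $t$ if its current proposal lies in $U_t$. At any fixed step, the levels are valid independently, each with probability at least $1/2$.

*Counting epochs.* Let $t<t'$ be consecutive epoch starts, and let $\beta=Q(U_{t'})<1/2$. For $x\in X_{t'}$, the distribution $\mu_x$ is supported on $U_{t'}$, and $\mathrm{KL}(\mu_x\|Q)\le C_j(X_t)$ is finite. Hence $\beta>0$, and
$$\mathrm{KL}\big(\mu_x\,\|\,Q(\cdot\mid U_{t'})\big)=\mathrm{KL}(\mu_x\|Q)+\log\beta\le C_j(X_t)-1 .$$
So $C_j(X_{t'})\le C_j(X_t)-1$. By (3), level $j$ has $n_j\le1+d(\lambda+j)$ epochs.

*Combining the levels.* At each step, output the proposal of the lowest valid level. Such a level exists almost surely, which proves (a).

Fix $j$ and cut time at all epoch starts of levels $0,\dots,j$. This gives at most $n_0+\dots+n_j$ deterministic pieces. Within a piece, the proposals of these levels do not change, so an invalid level stays invalid. Level $j$ can therefore supply an output during a piece only if all $j$ lower levels are invalid at its last step. That event has probability at most $2^{-j}$.

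Call an epoch *used* if its level supplies an output during it. The expected number of used epochs, over all levels, is at most
$$\sum_{j\ge0}2^{-j}\sum_{i\le j}n_i=2\sum_{i\ge0}2^{-i}n_i\le4+4d(\lambda+1)=N .$$
This proves (b).

Finally, $\bigvee_ty_t$ is at most $\sum_jR_j$ plus the sum of the vectors $x$ drawn in the used epochs. Each such $x$ has $|x|\le d$, and $\sum_j\mathbb E|R_j|=\sum_jmq_j/(1-q_j)\le4qm$. This proves (c). □

*Theorem 8:* For all $k<m$, there is a $500\,\Psi$-competitive randomized algorithm for integral traffic.

*Proof:* If $\Lambda>K$, then $\Psi=K$ and Theorem 4 suffices. Otherwise let $r=\lceil\sqrt{K/\Lambda}\,\rceil\le2\sqrt{K/\Lambda}$.

In a phase with guess $G$, take $s$, $T$ and $u$ from Lemma 2. For each interval $t$ of the phase, define
$$X_t=\Big\{x\in\mathbb N^m:\ |x|\le2r,\ \ \sum_{\tau\le t}g_\tau(u\vee T(x))\le G\Big\}.$$
These sets are nested and depend only on the input. They are nonempty by Lemma 2, applied to a minimizer of (1). Run a fresh copy of Lemma 7 with $d=2r$ and $q=K/(2m)$, and serve interval $t$ with $u\vee T(y_t)$. Here $\lambda=\Lambda$ and $N\le20r\Lambda$.

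Consider an output $y$ and the last interval $t$ of the phase in which it is used. Since $y$ lies above a member of $X_t$, the total rent paid while using $y$ is at most $G$. So the expected rent in the phase is at most $GN$.

The phase adds at most $c(u)+s\,|\bigvee_ty_t|$ to the MAX bill. Its expected total cost is therefore at most
$$GN+(G+Ks)+s(2K+2rN)=G\Big(1+\frac{3K}r+3N\Big)\le124\,G\sqrt{K\Lambda}.$$
The guesses sum to at most $4\,\mathrm{OPT}$. □

We now show that this is the best possible order. The instances have no AVG ISPs, and all costs, capacities and demands equal 1. The cost of an algorithm is then the number of ISPs it uses. An oblivious adversary cannot see which ISPs these are, but it can try every possibility in turn.

*Lemma 9:* Let $B\ge2$ and $L\ge0$ be integers. For each string $w\in\{1,\dots,B\}^L$, let $S_w$ be a nonempty set of at most $r$ ISPs. There is a distribution over inputs, all with $\mathrm{OPT}\le r$, on which every deterministic algorithm pays at least
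$$\min\Big\{K,\ \Big|\bigcup_{w\in W}S_w\Big|\Big\}.$$
Here $W$ is a random set of strings, depending on the algorithm, and $|W|-1$ is binomial with parameters $L$ and $1-1/B$.

*Proof:* Draw a uniform string $\sigma$. The input has stages $j=0,\dots,L$. A string is *live* in stage $j$ if its first $j$ letters agree with $\sigma$.

Each stage has one interval for every set $F$ of at most $k$ ISPs, in a fixed order. If $F$ contains no $S_w$ with $w$ live, then $F$ is down in that interval. Otherwise nothing is down. Since $\sigma$ is always live, some ISP of $S_\sigma$ is up in every interval. Thus $\mathrm{OPT}\le r$.

Let $Y_j$ be the set of ISPs used by the end of stage $j$. If $|Y_j|\le k$, then $Y_j$ contains $S_w$ for some live $w$. For otherwise $Y_j$ itself was down in one interval of the stage, and the algorithm then used an ISP outside $Y_j$, a contradiction.

Define witnesses $w_0,\dots,w_L$ as follows. If $j\ge1$ and $w_{j-1}$ is live in stage $j$, let $w_j=w_{j-1}$. Otherwise let $w_j$ be the lexicographically first live string $w$ with $S_w\subseteq Y_j$, or the first live string if there is no such $w$. Let $W$ be the set of witnesses. If $|Y_L|\le k$, then $S_w\subseteq Y_L$ for all $w\in W$. This proves the bound on the cost.

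The witness $w_{j-1}$ is determined by the first $j-1$ letters of $\sigma$. Given those letters, it is replaced in stage $j$ with probability exactly $1-1/B$. A replaced witness is never live again, so $|W|-1$ has the stated distribution. □

*Theorem 10:* For all $k<m$, the optimal randomized ratio for integral traffic is at least $\Psi/128$.

*Proof:* We may assume $\Psi>128$. Let $\ell=\lfloor\Psi/16\rfloor\ge\Psi/32$ and $r=\lceil4\ell/\Lambda\rceil$. Then
$$\ell r\le4\ell^2/\Lambda+\ell\le K/64+K/16\le K/8 .$$

We first choose sets $S_w$, for $w\in\{1,2\}^{2\ell}$, so that the sets of any $\ell$ distinct strings have a union of size at least $\ell r/2$. Form each $S_w$ from $r$ independent uniform draws among the $m$ ISPs.

Fix $\ell$ distinct strings and expose their $\ell r$ draws in order. Given the earlier draws, each draw repeats one of them with probability at most $\ell r/m$. The union is too small only if more than half of the draws are repeats. This has probability at most
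$$2^{\ell r}\Big(\frac{\ell r}m\Big)^{\ell r/2}=\Big(\frac{4\ell r}m\Big)^{\ell r/2}\le2^{-\Lambda\ell r/2}\le2^{-2\ell^2}.$$
There are fewer than $2^{2\ell^2}$ choices of $\ell$ distinct strings, so a suitable family exists.

Fix such a family and apply Lemma 9 with $B=2$ and $L=2\ell$. With probability at least $1/2$ we have $|W|\ge\ell$, and then the algorithm pays at least $\min\{K,\ell r/2\}=\ell r/2$. Every deterministic algorithm thus has expected cost at least $\ell r/4$. By averaging, so does every randomized algorithm. Since $\mathrm{OPT}\le r$ always, the ratio is at least $\ell/4\ge\Psi/128$. □

When there are many ISPs, the same lemma determines the ratio to within an additive constant.

*Theorem 11:* If $m\ge B^k$ for an integer $B\ge2$, the optimal randomized ratio for integral traffic is at least $k+1-k/B$.

*Proof:* Apply Lemma 9 with $L=k$ and with distinct singletons as the sets $S_w$. Then $\mathrm{OPT}=1$. Since $|W|\le K$, the expected cost is at least $\mathbb E|W|=1+k(1-1/B)$. □

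For example, three ISPs and one outage at a time already force the ratio $5/3>e/(e-1)$.

## IV. Extensions

### A. Splittable Traffic

Now let loads and threshold vectors be real, both online and offline. Equation (1) still holds. Each $g_t$ is the value of a linear program, and it is convex, lower semicontinuous and nonincreasing.

A standard multiplicative update, started from a uniform spend on all MAX ISPs, gives a bound logarithmic in $m$. We remove the dependence on $m$ by showing that a reliable but expensive ISP can be simulated by spreading its traffic thinly over cheaper ones. Put $D=3+\ln K$.

*Lemma 12:* For each $G>0$ there is a real threshold vector $v(G)$, with $c(v(G))\le(D+2)KG$, such that every $h$ with $c(h)\le G$ is dominated by some $h'\le v(G)$ with $c(h')\le(1+1/D)\,c(h)$.

*Proof:* Let $p_i=\min\{P_i,G/c_i\}$, so that $h\le p$. If $c(p)\le(D+2)KG$, take $v=p$ and $h'=h$.

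Otherwise let $j$ be the least index with $\sum_{i\le j}c_ip_i\ge(D+1)KG$. Let $v$ agree with $p$ up to index $j$ and vanish after it. Then $(D+1)KG\le c(v)\le(D+2)KG$. Put
$$\omega=\sum_{i>j}c_ih_i,\qquad\beta=\frac{\omega}{c(v)-KG}\le1 .$$
Set $h'_i=h_i+\beta(v_i-h_i)$ for $i\le j$ and $h'_i=0$ otherwise. Then $h'\le v$, and
$$c(h')\le c(h)-\omega+\beta c(v)\le c(h)+\omega/D\le(1+1/D)\,c(h).$$
If $|F|\le k$, then
$$\sum_{i\le j,\ i\notin F}(h'_i-h_i)\ \ge\ \frac\beta{c_j}\big(c(v)-kG-G\big)\ =\ \frac{\omega}{c_j}\ \ge\ \sum_{i>j}h_i .$$
So $h'$ dominates $h$. □

Let $\gamma=1/(D(D+2)K)$. The algorithm maintains a real threshold vector $x$, initially zero.

1) When a phase with guess $G$ begins, it replaces $x$ by $x\vee\gamma\,v(DG)$. This raises $c(x)$ by at most $G$.
2) In each interval $t$ of a phase, let $x^-$ be the current vector and $I$ its support. Among threshold vectors supported on $I$, the algorithm finds a minimizer $x^+$ of
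$$g_t(x)+\sum_{i\in I}c_i\big(x_i\ln(x_i/x_i^-)-x_i\big).\tag{4}$$
It serves the interval with $x^+$ and sets $x=x^+$.

The minimum in (4) is finite, by Lemma 12 applied to a minimizer of (1). The $i$th summand is strictly decreasing on $[0,x_i^-]$ and $g_t$ is nonincreasing, so $x^+\ge x^-$.

*Theorem 13:* For splittable traffic and all $k<m$, this deterministic algorithm has competitive ratio at most
$$\rho=\frac{4+(1+1/D)\ln(D/\gamma)}{1-2/D}=\ln K+3\ln(3+\ln K)+O(1).$$

*Proof:* Let $h'$ be any threshold vector supported on $I$. First-order optimality in (4), together with the convexity of $g_t$, gives
$$g_t(x^+)\le g_t(h')+\sum_{i\in I}c_i(h'_i-x_i^+)\ln(x_i^+/x_i^-).$$
Since $a\ln(a/b)\ge a-b$ for $a,b>0$, it follows that
$$g_t(x^+)+c(x^+)-c(x^-)\le g_t(h')+\sum_{i\in I}c_ih'_i\ln(x_i^+/x_i^-).\tag{5}$$

Let $x^t$ be the vector that serves interval $t$. The cost of the first $t$ intervals is at most $Z_t=c(x^t)+\sum_{\tau\le t}g_\tau(x^\tau)$. We show by induction that $Z_t\le\rho\,\mathrm{OPT}_t$. This is clear when $\mathrm{OPT}_t=0$, including $t=0$.

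Otherwise let $t_0\le t$ be the first interval with $\mathrm{OPT}_{t_0}\ge\mathrm{OPT}_t/D$, and let $G$ be its guess. Let $h$ attain $\mathrm{OPT}_t$. Since $c(h)\le DG$, Lemma 12 provides a dominating vector $h'\le v(DG)$. Just before step 2 of interval $t_0$, we have $x\ge\gamma h'$.

Sum (5) over the intervals $t_0,\dots,t$. Since $x$ never decreases, the logarithms for a coordinate with $h'_i>0$ sum to at most $\ln(x_i^t/(\gamma h'_i))$. Step 1 costs at most $4\,\mathrm{OPT}_t$ in total. Hence
$$Z_t\le Z_{t_0-1}+4\,\mathrm{OPT}_t+\sum_{\tau\le t}g_\tau(h)+\sum_{i:\,h'_i>0}c_ih'_i\ln\frac{x_i^t}{\gamma h'_i}.$$
The inequality $\ln y\le\ln D+y/D$ bounds the last sum by $c(h')\ln(D/\gamma)+Z_t/D$. By induction, $Z_{t_0-1}\le\rho\,\mathrm{OPT}_t/D$. Using $c(h')\le(1+1/D)c(h)$ and $\ln(D/\gamma)\ge1$, we obtain
$$\Big(1-\frac1D\Big)Z_t\le\Big(\frac\rho D+4+\Big(1+\frac1D\Big)\ln\frac D\gamma\Big)\mathrm{OPT}_t=\Big(1-\frac1D\Big)\rho\,\mathrm{OPT}_t .$$
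This completes the induction. The estimate for $\rho$ follows from $\ln(D/\gamma)=\ln K+3\ln D+O(1)$, which is $O(D)$. □

The usual harmonic construction for online covering shows that the leading constant is exact.

*Theorem 14:* For splittable traffic and all $k<m$, the optimal ratio is at least $H_K=1+\frac12+\dots+\frac1K$, even for randomized algorithms.

*Proof:* Take $K$ MAX ISPs of cost 1 and $m-K$ extra MAX ISPs of cost $H_K$, all of capacity 1. Order the first $K$ uniformly at random. For $t=1,\dots,K$, the demand is 1 and the first $t-1$ ISPs in this order are down. Then $\mathrm{OPT}=1$.

Let $\eta$ be the expected sum of the peaks of the extra ISPs. In each interval the other ISPs carry expected load at least $1-\eta$. Given the input through interval $t$, the $t$th ISP in the order is uniform among $K-t+1$ candidates. Its expected load in that interval is therefore at least $(1-\eta)/(K-t+1)$. The expected bill is at least $(1-\eta)H_K+\eta H_K=H_K$. □

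### B. Online Set Cover

In weighted online set cover, the costs of $m$ sets are known. Elements arrive one at a time, each with the list of sets containing it, and each must be covered on arrival.

*Corollary 15:* With no bound on the number of elements or on computation, the optimal randomized ratio for weighted online set cover with $m$ sets is $\Theta(\sqrt m)$.

*Proof:* Buy the free sets at the start. Treat every other set as a MAX ISP of capacity 1. Treat an element not covered for free as an interval of demand 1 in which the sets missing it are down. At least one ISP is always up, so Theorem 8 applies with $K$ equal to the number of ISPs. Then $\Lambda=1$ and $\Psi\le\sqrt m$. The lower bound is that of [9]. □

## V. Concluding Remarks

The constant ratios of [1] depend on ISPs being available. With $k$ simultaneous outages, deterministic routing of indivisible traffic has ratio exactly $k+2$. Randomization reduces this to order $\sqrt K$ when $m=O(K)$, but helps very little when ISPs are plentiful. Splitting traffic finely gives a logarithmic ratio for every number of ISPs.

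Three questions remain. The first is the exact limit of the randomized ratio as $m\to\infty$, which lies between $k+1$ and $1/(1-e^{-1/(k+1)})$. The second is whether the $\ln\ln k$ term in Theorem 13 is necessary. The third is how the randomized ratio changes when the billing period is short or the algorithm must run in polynomial time.
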